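# Lower Bounds for Proximal Point Iterations on Nonconvex Quadratic Programs with Condition Number Close to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal point iterations on a lower bounded nonconvex quadratic program converge $R$-linearly, a fact on which the solver QPALM rests. We show that good conditioning does not turn this into a good iteration bound. We consider boxes of diameter at most one, Hessians $Q$ with $\|Q+I\|\le\eta$, and diagonal proximal weights that convexify the subproblems and are bounded away from zero. For any fixed $\eta,\delta>0$ and all small $\varepsilon$, we construct a problem with $O(\log(1/\varepsilon))$ variables on which the method, started at the origin, needs at least $\varepsilon^{-2+\delta}$ iterations to become $\varepsilon$-stationary. The bound holds for all such weights, also adaptively chosen ones. It extends to the proximal augmented Lagrangian method when its tolerances are of order $\varepsilon$ from the start. We also determine how the exponent falls as $Q$ approaches $-I$. If $\eta=n^{-\alpha}/4$ and the dimension $n$ is superpolylogarithmic but subpolynomial in $1/\varepsilon$, the worst-case number of exact iterations is $\varepsilon^{-2/(1+2\alpha)+o(1)}$ for every $\alpha\ge0$.

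## 1. Introduction

We study bound-constrained quadratic programs (QPs)

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)=\tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad x\in C=\prod_{i=1}^n[0,w_i],\tag{QP}
$$

with $Q$ symmetric and $w_i>0$. When $Q$ is positive definite, the proximal point (PP) method with a scalar weight is a contraction. The spectrum of $Q$ then yields an $O(\log(1/\varepsilon))$ iteration bound that does not involve the dimension.

Linear convergence survives in the absence of convexity. This goes back to the error bound analysis of Luo and Tseng [9]. Hermans, Themelis and Patrinos [7, §2] extended it to inexact steps, and deduced $R$-linear convergence of the outer iterates of the proximal augmented Lagrangian method (P-ALM) behind their solver QPALM. The constants in these results are not explicit. In [7, §6], slow convergence in practice is attributed to the regularization that a large negative eigenvalue calls for. One may therefore hope for a quantitative version of the theorem, in which the rate is governed by the conditioning of $Q$ and of its principal submatrices.

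We test this hope on Hessians that are arbitrarily close to $-I$. All principal submatrices then have condition number close to one, and proximal weights close to one are allowed.

Earlier negative results are of three kinds. First, the generic $O(\varepsilon^{-2})$ bound is essentially sharp for steepest descent [2] and for the difference-of-convex algorithm [1, 5]. These results concern general objectives and normalize the initial optimality gap, so the iterates may travel arbitrarily far. Second, computing a KKT point of a box-constrained QP is CLS-complete [4], even with two negative eigenvalues [3]. This is conditional evidence against any polynomial algorithm, but it does not address Hessians near $-I$.

The third kind is the closest to our work. Symmetric neural networks can simulate counters and thus have exponentially long transients, in discrete time (Haken and Luby [6]) and in continuous time (Šíma and Orponen [10]). From them we borrow the idea of a counter in which each level supplies the energy for the next. To our knowledge, these works neither confine the spectrum nor identify the optimal dependence on the accuracy. The device that achieves both here is to couple consecutive levels through a Hadamard matrix. It multiplies the number of moves by $2N$ while shrinking their size by a factor of only $O(\sqrt N/\eta)$.

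### 1.1. Contributions

All results concern (QP) with $\operatorname{diam}C\le1$ and $\|Q+I\|\le\eta\le1/4$. The weights are diagonal, convexify the subproblems, and are bounded below by a fixed $\gamma>0$.

1. For any fixed $\eta,\delta>0$, we construct problems with $O(\log(1/\varepsilon))$ variables that require $\varepsilon^{-2+\delta}$ iterations from the origin (Theorem 3.4 and Corollary 3.5). The exponent $2$ and the logarithmic order of the dimension are both optimal (Proposition 4.1).
2. The lower bound tolerates errors of size $\varepsilon$ in every step. It thereby applies to the P-ALM of [7] with correspondingly small tolerances (Corollary 3.7).
3. We prove an upper bound for exact iterations that improves as $\eta$ decreases (Theorem 4.3). For $\eta=n^{-\alpha}/4$ and $\log\log(1/\varepsilon)\ll\log n\ll\log(1/\varepsilon)$, the two bounds meet at the exponent $2/(1+2\alpha)$ (Theorem 4.4).

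### 1.2. Notation

The Euclidean and spectral norms are both written $\|\cdot\|$, and $\|x\|_\Sigma^2=x^\top\Sigma x$. Throughout, $\eta\in(0,1/4]$, $\gamma\in(0,1/2]$ and $\varepsilon\in(0,1)$. The class $\mathcal P(n,\eta)$ consists of all problems (QP) with at most $n$ variables such that

$$\|w\|\le1\quad\text{and}\quad\|Q+I\|\le\eta .$$

For such a problem, $c_i:=-Q_{ii}\ge3/4$ and $|Q_{ij}|\le1/4$ for $i\ne j$.

At a vertex $v$ of $C$, let $\nu_i(v)=1$ if $v_i=0$ and $\nu_i(v)=-1$ otherwise. The *inward slope* of coordinate $i$ is $D_i(v)=\nu_i(v)\,\partial_if(v)$. To *flip* a coordinate is to move it to its other bound.

### 1.3. Stationarity and proximal mapping

Let $\varphi=f+\delta_C$, where $\delta_C$ is the indicator function of $C$. Then $\partial\varphi=\nabla f+N_C$, with $N_C$ the normal cone. A point $x\in C$ is *$\varepsilon$-stationary* if

$$\operatorname{res}(x):=\operatorname{dist}(0,\partial\varphi(x))<\varepsilon .$$

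If $f$ has slope at most $-\varepsilon$ along a feasible unit direction at $x$, then $\operatorname{res}(x)\ge\varepsilon$.

A weight $\Sigma$ is *$\gamma$-admissible* if it is diagonal, $\Sigma\succeq\gamma I$, and $Q+\Sigma^{-1}\succ0$. QPALM uses a scalar weight whose inverse is slightly above $|\lambda_{\min}(Q)|$ [7, §5.3.2], which is $\frac12$-admissible on $\mathcal P(n,\eta)$. Given admissible weights $\Sigma_k$ and errors $e^k$, the PP iterations are

$$
x^{k+1}=\operatorname*{argmin}_{\xi}\Big\{\varphi(\xi)+\tfrac12\|\xi-x^k-e^k\|^2_{\Sigma_k^{-1}}\Big\}.\tag{1.1}
$$

They are *exact* if all $e^k$ vanish. The subproblem is strongly convex, so (1.1) is equivalent to

$$
\Sigma_k^{-1}e^k\in\nabla f(x^{k+1})+\Sigma_k^{-1}(x^{k+1}-x^k)+N_C(x^{k+1}).\tag{1.2}
$$

### 1.4. Paper outline

Section 2 gives conditions under which the iterates must follow a prescribed path along the edges of the box. Section 3 constructs a long such path and derives the lower bounds. Section 4 proves the upper bounds, with one case of a lemma deferred to Appendix A. Section 5 concludes.

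## 2. Proximal point iterations along a path

The paths we use offer a single, barely descending exit at each vertex.

**Definition 2.1 (Track).** Let $\theta\in(0,1)$, and let $v^0,\dots,v^T$ be vertices of $C$ such that $v^{t+1}$ arises from $v^t$ by flipping coordinate $i_t$. They form an *$(\varepsilon,\theta)$-track* if

$$D_{i_t}(v^t)=-\varepsilon\quad\text{and}\quad D_i(v^t)\ge\theta w_i\ \text{ for all }i\ne i_t\qquad(0\le t<T),$$

and $w_{i_t}\ge\theta w_{i_{t-1}}$ for $1\le t<T$.

**Lemma 2.2 (At most one edge per iteration).** *Suppose that a problem in $\mathcal P(n,\eta)$ has an $(\varepsilon,\theta)$-track with $\varepsilon\le\frac14\gamma\theta^5\min_iw_i$. Consider (1.1) with $x^0=v^0$, $\gamma$-admissible weights, and $\|\Sigma_k^{-1}e^k\|_\infty\le\varepsilon$. Then $\operatorname{res}(x^k)\ge\varepsilon$ for all $k\le T-2$.*

*Proof.* We first describe $f$ around a vertex $v^t$ with $1\le t<T$. Write $i=i_{t-1}$ and $j=i_t$. Since $D_i(v^t)=\varepsilon+c_iw_i>0$, we have $i\ne j$. Let $F_t$ be the two-dimensional face through $v^t$ on which coordinates $i$ and $j$ are free. Parametrize it by $a=|x_i-v_i^t|$ and $b=|x_j-v_j^t|$. With $\kappa=\nu_i(v^t)\nu_j(v^t)Q_{ij}$, on $F_t$ we have

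$$
\partial_af=\varepsilon+c_i(w_i-a)+\kappa b,\qquad\partial_bf=-\varepsilon+\kappa a-c_jb.\tag{2.1}
$$

The condition $D_j(v^{t-1})\ge\theta w_j$ reads $-\varepsilon+\kappa w_i\ge\theta w_j$, whence $\kappa\ge\theta^2$. In particular $\partial_af\ge\varepsilon$ on $F_t$. Evaluating this at $v^{t+1}$ shows that $i_{t+1}\ne i_{t-1}$ whenever $t+1<T$.

Let $F_0$ be the edge $[v^0,v^1]$. We claim that $\operatorname{res}\ge\varepsilon$ on $F_t$ for $t\le T-2$. If $a>0$, decreasing $a$ is feasible and has slope at most $-\varepsilon$. If $a=0$ and $b<w_j$, the same is true of increasing $b$. The only remaining point is $v^{t+1}$, where $D_{i_{t+1}}=-\varepsilon$. The last two cases also cover $F_0$.

Put $\rho=2\varepsilon/\theta^2$, $R_0=F_0$, and $R_t=\{x\in F_t:a\le\rho\}$ for $t\ge1$. It now suffices to show that, for $t\le T-2$, a step from $x\in R_t$ ends in $R_t\cup R_{t+1}$.

Let $\Sigma=\operatorname{diag}(\sigma_l)$ be the weight of this step, and let $\bar x$ minimize the subproblem over $F_{t+1}$. We use the notation of (2.1) on $F_{t+1}$, so that now $i=i_t$ and $j=i_{t+1}$. Let $(\bar a,\bar b)$ be the parameters of $\bar x$.

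If $\bar b=0$, then $\bar x\in[v^t,v^{t+1}]\subseteq R_t$. Suppose that $\bar b>0$. Coordinate $j$ is not free on $F_t$, so $x_j=v_j^{t+1}$, and optimality with respect to $b$ gives

$$\kappa\bar a+(\sigma_j^{-1}-c_j)\bar b\le2\varepsilon .$$

Since $Q+\Sigma^{-1}\succ0$, we have $(\sigma_i^{-1}-c_i)(\sigma_j^{-1}-c_j)>\kappa^2$ with both factors positive. Hence $\sigma_j^{-1}-c_j\ge\gamma\theta^4$. It follows that $\bar a\le\rho$, so that $\bar x\in R_{t+1}$, and that $\bar b\le2\varepsilon/(\gamma\theta^4)$.

It remains to check that $\bar x$ solves the subproblem over all of $C$. Let $l\notin\{i,j\}$. The inward slope of $f$ in coordinate $l$ is at least $\theta w_l$ at $v^t$ and at $v^{t+1}$, hence on the edge between them. The point $\bar x$ is obtained from a point of this edge by moving coordinate $j$ by $\bar b$. Moreover, $|\bar x_l-x_l|\le\rho$. The inward slope of the subproblem at $\bar x$ in coordinate $l$ is therefore at least

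$$\theta w_l-\frac{\bar b}4-\frac\rho\gamma-\varepsilon\ \ge\ \theta w_l-\frac{4\varepsilon}{\gamma\theta^4}\ \ge\ 0 .$$

Thus $\bar x$ satisfies (1.2). ∎

## 3. Lower bounds

### 3.1. A counter with Hadamard couplings

Fix an integer $L\ge1$ and a power of two $N\ge1$. Let $H\in\{\pm1\}^{N\times N}$ be a Hadamard matrix, so that $\|H\|=\sqrt N$. Set

$$P=6N+2,\qquad\lambda=\frac{40\sqrt N}{\eta},\qquad\zeta=\frac\eta{16}.$$

Since $P\le8N$,

$$2P/\lambda^2\le\eta^2/100\le\zeta/2.\tag{3.1}$$

The variables are indexed by a *level* $j\in\{1,\dots,L\}$, a *position* $p\in\{1,\dots,P\}$ and a *sign* $s=\pm1$. Those of level $j$ range over $[0,\lambda^{-j}]$. There are $2PL\le16NL$ variables, and $\|w\|^2\le2P/(\lambda^2-1)\le1$. We write

$$u_{j,p,s}=\lambda^jx_{j,p,s}\in[0,1],\qquad z_{j,p}=u_{j,p,+}+u_{j,p,-},\qquad y_{j,p}=u_{j,p,+}-u_{j,p,-}.$$

Position $p$ belongs to *cell* $m(p)=\min\{\lceil p/6\rceil,N\}$. Positions divisible by $3$ are *drivers*, so cell $m$ has the two drivers $6m-3$ and $6m$. The drivers of each level send a *request* in $\mathbb R^N$ to the next:

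$$r_1=(1,\dots,1),\qquad r_{j+1}=\sum_{m=1}^N(y_{j,6m-3}-y_{j,6m})\,H_{\cdot m}.$$

The numbers $h=1,4,7,\dots,P-1$ are *checkpoints*. For $j<L$ and a checkpoint $h$, let

$$\chi_{j,h}=\begin{cases}z_{j+1,1}&\text{if }h\equiv1\pmod6,\\1-z_{j+1,P}&\text{if }h\equiv4\pmod6.\end{cases}$$

This quantity will tell level $j$ whether level $j+1$ is still serving its request. Such handshakes, like the encoding of a sign by two variables, are standard in asynchronous circuits.

Consider the quadratic function

$$f_0=\sum_{j=1}^L\lambda^{-2j}(A_j+\zeta O_j)+\sum_{j=1}^{L-1}\lambda^{-2j-2}(B_j+\zeta W_j),\tag{3.2}$$

where

$$
\begin{aligned}
A_j&=\sum_{p,s}\big(u_{j,p,s}-\tfrac12u_{j,p,s}^2\big)-\sum_pr_{j,m(p)}\,y_{j,p},\\
O_j&=\sum_{p<P}z_{j,p+1}(1-z_{j,p}),\\
B_j&=\frac P2\sum_{m,s}\big(u_{j,6m-3,s}^2+(1-u_{j,6m,s})^2\big),\\
W_j&=\sum_{h\text{ checkpoint}}(z_{j,h}-z_{j,h+1})\,\chi_{j,h}.
\end{aligned}
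$$

The term $A_j$ brings the requested variables to the verge of moving, and $O_j$ makes them move in order. The term $B_j$ cancels the reaction of level $j+1$ on the drivers of level $j$, and $W_j$ makes level $j$ wait for level $j+1$.

**Lemma 3.1 (Conditioning).** $\|\nabla^2f_0+I\|\le\frac34\eta$.

*Proof.* The squares in the terms $A_j$ contribute exactly $-I$. The maps $u\mapsto z$ and $u\mapsto y$ have norm $\sqrt2$. Hence the terms $O_j$ contribute a block diagonal matrix of norm at most $4\zeta$. The terms $B_j$ contribute a diagonal matrix of norm at most $P/\lambda^2$.

What remains couples consecutive levels. The map from $(y_{j,p})_p$ to $(r_{j+1,m(p)})_p$ is the composition of a difference map of norm $\sqrt2$, the matrix $H$, and a map that repeats each entry at most $8$ times. Its norm is thus at most $4\sqrt N$. In the variables $x$, the block arising from $A_{j+1}$ therefore has norm at most $8\sqrt N/\lambda$.

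The bilinear part of $W_j$, in the variables $z$, has Frobenius norm at most $\sqrt P$. In the variables $x$ it gives a block of norm at most $2\zeta\sqrt P/\lambda\le\sqrt N/\lambda$.

A symmetric block tridiagonal matrix with zero diagonal blocks has norm at most twice that of its largest block. Altogether,

$$\|\nabla^2f_0+I\|\le4\zeta+\frac P{\lambda^2}+\frac{18\sqrt N}\lambda\le\frac\eta4+\frac{\eta^2}{200}+\frac{9\eta}{20}\le\frac34\eta.\qquad∎$$

### 3.2. The path

Define two mutually recursive procedures. Calls to level $L+1$ are skipped.

> **Fill$(j)$.** For $p=1,\dots,P$: set $u_{j,p,s}=1$ for $s=r_{j,m(p)}$. Then call Fill$(j+1)$ if $p\equiv3\pmod 6$, and Empty$(j+1)$ if $p\equiv0\pmod6$.
>
> **Empty$(j)$.** For $p=P,\dots,1$: set the nonzero variable of level $j$ at position $p$ to $0$. Then call Fill$(j+1)$ if $p\equiv0\pmod6$, and Empty$(j+1)$ if $p\equiv3\pmod6$.

Let $v^0=0,v^1,\dots,v^T$ be the vertices visited by Fill$(1)$. A call at a level $j<L$ makes $2N$ calls at the next level, so

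$$T\ge P(2N)^{L-1}\ge(2N)^L+2.\tag{3.3}$$

We need some terms to describe these vertices. Level $j$ has *height* $h_j$ if $z_{j,p}=1$ for $p\le h_j$ and $z_{j,p}=0$ for $p>h_j$. It is *emptying* if $r_j=0$. It is *filling* if $r_j\in\{\pm1\}^N$ and $y_{j,p}=r_{j,m(p)}$ for all $p\le h_j$.

The *candidate* of a filling level with $h_j<P$ is the variable at position $p=h_j+1$ with sign $r_{j,m(p)}$. The candidate of an emptying level with $h_j>0$ is the nonzero variable at position $h_j$. A level is *busy* if it has a candidate.

**Lemma 3.2 (States of the counter).** *Let $t<T$, and let $J$ be the level of the flip from $v^t$ to $v^{t+1}$. The following hold at $v^t$.*

1. *Every level has a height and is either filling or emptying.*
2. *For $j<L$, level $j+1$ is filling if and only if $h_j\in\{6m-3,6m-2,6m-1\}$ for some $m$. In this case $r_{j+1}=y_{j,6m-3}H_{\cdot m}$.*
3. *The busy levels are $1,\dots,J$, and the next flip is that of the candidate of level $J$. On each level $j<J$, the latest flip took place at a driver.*

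*Proof.* A call at level $j$ does not alter the levels with smaller index, so $r_j$ is constant during the call. The two drivers of a cell therefore receive the same sign. Their contributions to $r_{j+1}$ cancel unless exactly one of them is occupied, which happens at the heights listed in assertion 2.

Consequently, $r_{j+1}$ changes only when a driver of level $j$ flips. It changes alternately from $0$ to a signed column of $H$ and back. Changes of the first type are immediately followed by Fill$(j+1)$, and those of the second type by Empty$(j+1)$.

By induction on $L-j$, a call at level $j$ that finds all deeper levels at height zero also leaves them at height zero. Thus every Fill starts at height $0$, every Empty starts at height $P$, and a level is busy exactly while a call at that level has flips left. This proves assertions 1 and 2.

The calls in progress are those at levels $1,\dots,J$. Each of the first $J-1$ is suspended after a driver. It has flips left, because positions $1$ and $P$ are not drivers. This proves assertion 3. ∎

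By assertion 2, for $j<L$ and every checkpoint $h$ with $|h-h_j|\le1$,

$$\chi_{j,h}=\begin{cases}1&\text{if level }j+1\text{ is busy},\\0&\text{otherwise.}\end{cases}\tag{3.4}$$

**Lemma 3.3 (Slopes along the path).** *At $v^t$ with $t<T$, the inward slope of $f_0$ is zero for the coordinate that flips next. For every other coordinate $i$ it is at least $\zeta\lambda^{-2}w_i$.*

*Proof.* Fix $i=(j,p,s)$, and write $\partial=\nu_i(v^t)\,\partial/\partial u_{j,p,s}$. By (3.2), the inward slope of $f_0$ divided by $w_i$ equals

$$\partial A_j+\zeta\,\partial O_j+\zeta\,\partial W_{j-1}+\lambda^{-2}\big(\partial A_{j+1}+\partial B_j+\zeta\,\partial W_j\big),\tag{3.5}$$

where terms that do not occur in (3.2) are omitted. We have $|\partial O_j|\le1$ and $|\partial W_{j-1}|\le1$. If $p$ is a driver, then $\partial W_j=0$ and $|\partial A_{j+1}|,|\partial B_j|\le P$. Otherwise $\partial A_{j+1}=\partial B_j=0$ and $|\partial W_j|\le1$. By (3.1), the last term of (3.5) is at most $\zeta/2$ in absolute value.

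Next, $\partial A_j=1-sr_{j,m(p)}$ if $u_{j,p,s}=0$, and $\partial A_j=sr_{j,m(p)}$ if $u_{j,p,s}=1$. By Lemma 3.2 this is a nonnegative integer. If it is positive, (3.5) is at least $1-\frac52\zeta\ge\frac12$, and $i$ is not a candidate.

Suppose from now on that $\partial A_j=0$. Then either level $j$ is filling, $p>h_j$ and $s=r_{j,m(p)}$, or it is emptying and $u_{j,p,s}=1$. In both cases it is busy, so $j\le J$. If $j>1$, the latest flip of level $j-1$ was at a driver. Hence $h_{j-1}$ is not a checkpoint, and $\partial W_{j-1}=0$.

With the conventions $z_{j,0}=1$ and $z_{j,P+1}=0$,

$$\partial O_j=\nu_i(v^t)\,(1-z_{j,p-1}-z_{j,p+1}).$$

In the two cases at hand, this equals $0$ if $i$ is the candidate of level $j$ and $1$ otherwise. For a noncandidate, (3.5) is thus at least $\zeta/2\ge\zeta\lambda^{-2}$. For the candidate only the last term of (3.5) remains. That term is absent when $j=L$, in which case $j=J$ and the claim holds. For $j<L$ there are three cases.

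*Case 1: $j<J$.* The latest flip of level $j$ was at a driver. If the level is filling, then $p=h_j+1$ is a checkpoint $h$, and $\nu_i=1$. If it is emptying, then $p=h_j=h+1$ for a checkpoint $h$, and $\nu_i=-1$. Either way $\partial W_j=\chi_{j,h}$, which equals $1$ by (3.4). So (3.5) equals $\zeta\lambda^{-2}$.

*Case 2: $j=J$ and $p$ is not a driver.* Here $p\in\{h,h+1\}$ for a checkpoint $h$ with $|h-h_j|\le1$. Level $j+1$ is not busy, so $\partial W_j=\pm\chi_{j,h}=0$ by (3.4).

*Case 3: $j=J$ and $p$ is a driver of cell $m$.* Write $u=u_{j,p,s}$ and $X=s\sum_{p'}H_{m(p'),m}\,y_{j+1,p'}$. The derivative of $A_{j+1}+B_j$ with respect to $u$ is

$$-X+Pu\quad\text{if }p=6m-3,\qquad\qquad X-P(1-u)\quad\text{if }p=6m.$$

Level $j+1$ is not busy. If $(p,u)$ is $(6m-3,0)$ or $(6m,1)$, that level has height $0$, so $X=0$. If $(p,u)$ is $(6m-3,1)$ or $(6m,0)$, it has height $P$ and request $sH_{\cdot m}$, so $X=P$. The derivative vanishes in all four cases. ∎

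### 3.3. Iteration counts

**Theorem 3.4 (Lower bound for inexact PP).** *Let $N$ be a power of two, $L\ge1$, $\lambda=40\sqrt N/\eta$ and $0<\varepsilon\le\gamma\lambda^{-(L+16)}$. There is a problem in $\mathcal P(16NL,\eta)$ with the following property. For all $\gamma$-admissible weights and all errors with $\|\Sigma_k^{-1}e^k\|_\infty\le\varepsilon$, the iterates (1.1) starting from $x^0=0$ satisfy*

$$\operatorname{res}(x^k)\ge\varepsilon\qquad\text{for all }k\le(2N)^L .$$

*Proof.* Take

$$f(x)=f_0(x)-\varepsilon\sum_i\frac{x_i(w_i-x_i)}{w_i}.$$

The added term changes the Hessian by at most $2\varepsilon\lambda^L\le\eta/4$. By Lemma 3.1, the problem lies in $\mathcal P(16NL,\eta)$. The added term also lowers every inward slope at every vertex by exactly $\varepsilon$.

Let $\theta=\lambda^{-3}$. Then $\zeta\lambda^{-2}\ge2\theta$, because $\eta\lambda\ge40$. Moreover, $\varepsilon\le\frac14\gamma\theta^5\lambda^{-L}\le\theta w_i$ for all $i$. Since no call ends with a driver, consecutive flips occur on equal or adjacent levels, and so $w_{i_t}\ge w_{i_{t-1}}/\lambda$. By Lemma 3.3, $v^0,\dots,v^T$ is an $(\varepsilon,\theta)$-track. The claim follows from Lemma 2.2 and (3.3). ∎

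**Corollary 3.5 (Logarithmic dimension).** *Fix $\eta$, $\gamma$ and $\delta>0$. For every sufficiently small $\varepsilon$, there is a problem in $\mathcal P(n,\eta)$ with $n=O(\log(1/\varepsilon))$ on which every run as in Theorem 3.4 needs more than $\varepsilon^{-2+\delta}$ iterations to reach an $\varepsilon$-stationary point.*

*Proof.* The ratio $\tau=\log(2N)/\log\lambda$ tends to $2$ as $N\to\infty$. Fix $N$ such that $\tau>2-\delta$, and take

$$L=\Big\lfloor\frac{\log(\gamma/\varepsilon)}{\log\lambda}\Big\rfloor-16.\tag{3.6}$$

Then $(2N)^L\ge(2N)^{-17}(\gamma/\varepsilon)^\tau$, which exceeds $\varepsilon^{-2+\delta}$ for small $\varepsilon$. ∎

**Remark 3.6 (No polynomial version of the linear rate).** The choice $N=1$ and $n=16L$ gives $2^{n/16}$ iterations at accuracy $\varepsilon=\gamma(\eta/40)^{L+16}$. Even for $\eta=2^{-n}$ we have $\log(1/\varepsilon)=O(n^2)$. Hence no iteration bound polynomial in $n$ and $\log(1/\varepsilon)$ holds, even for Hessians exponentially close to $-I$.

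### 3.4. Proximal ALM

We now consider [7, Algorithm 1] with constraint matrix $A=I$, diagonal penalties and proximal weight $\Sigma$. Only two of its features matter here. First, given a center $\hat x$, each iteration produces a triplet $(x,z,y)$ with

$$z\in C,\qquad y\in N_C(z),\qquad\|\nabla f(x)+y+\Sigma^{-1}(x-\hat x)\|\le\delta_0,\tag{3.7}$$

where $\delta_0$ is the initial inner tolerance. In this subsection $z$ and $y$ denote the slack and the multiplier, as in [7]. Second, the center is replaced by $x$ only if $x-z$ passes a feasibility test.

**Corollary 3.7 (Lower bound for P-ALM).** *Apply this method to the problem of Theorem 3.4, with initial center $0$ and a $\gamma$-admissible $\Sigma$. Suppose that $\delta_0\le\varepsilon/4$ and that the feasibility test enforces $\|x-z\|\le\gamma\varepsilon/4$. Whatever the multipliers and penalties, the center is replaced at least $(2N)^L$ times before any triplet satisfies*

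$$\|\nabla f(x)+y\|\le\varepsilon/4\quad\text{and}\quad\|x-z\|\le\gamma\varepsilon/4.\tag{3.8}$$

*Proof.* Let $\hat z$ be the slack that accompanied the current center, with $\hat z=0$ initially. For any triplet with $\|x-z\|\le\gamma\varepsilon/4$, (3.7) gives

$$\|\nabla f(z)+y+\Sigma^{-1}(z-\hat z)\|\le\frac\varepsilon4+\frac54\cdot\frac{\gamma\varepsilon}4+\frac2\gamma\cdot\frac{\gamma\varepsilon}4\le\varepsilon .$$

By (1.2), $z$ results from $\hat z$ by a step allowed in Theorem 3.4. If (3.8) holds after $k$ replacements, then $z$ is thus iterate $k+1$ of such a run. It satisfies $\operatorname{res}(z)\le\|\nabla f(z)+y\|<\varepsilon$, so $k+1>(2N)^L$. ∎

## 4. Upper bounds

Consider all exact runs on problems in $\mathcal P(n,\eta)$, with $x^0\in C$ and $\gamma$-admissible weights. Let $\mathcal K_\gamma(n,\eta,\varepsilon)$ be the supremum of those $K$ for which one of these runs has $\operatorname{res}(x^k)\ge\varepsilon$ for $1\le k\le K$.

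Fix such a run and such a $K\ge1$. By (1.1) and (1.2), the vector $g^k=\Sigma_{k-1}^{-1}(x^{k-1}-x^k)$ belongs to $\partial\varphi(x^k)$, and for $1\le k\le K$,

$$\varepsilon\le\|g^k\|\le\frac{\|x^k-x^{k-1}\|}\gamma\le\frac1\gamma,\qquad f(x^{k-1})-f(x^k)\ge\frac\gamma2\|g^k\|^2.\tag{4.1}$$

### 4.1. Bounds from descent

Two standard arguments show that the exponent $2$ in Corollary 3.5 cannot be raised, and that its dimension cannot be lowered to $o(\log(1/\varepsilon))$.

**Proposition 4.1.** *The following hold:*

1. $\mathcal K_\gamma(n,\eta,\varepsilon)\le1+(\gamma\varepsilon)^{-2}$;
2. $\mathcal K_\gamma(n,\eta,\varepsilon)\le3^n\big(2+\frac2\gamma\log\frac2{\gamma^3\varepsilon^2}\big)$.

*Proof.* Comparing $x^1$ with a global minimizer in (1.1) gives $f(x^1)\le\min_Cf+1/(2\gamma)$. Summing the decrease in (4.1) over $k=2,\dots,K$ proves assertion 1.

Let $F$ be one of the at most $3^n$ faces of $C$, and let $f_F$ be the maximum of $f$ on its affine hull. If $x^k$ lies in the relative interior of $F$, the free components of $g^k$ and $\nabla f(x^k)$ agree. Since $-Q\succeq\frac34I$, the gap $\Delta_k=f_F-f(x^k)$ then satisfies $0\le\Delta_k\le\|g^k\|^2\le\gamma^{-2}$.

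For two such visits $1\le k'<k\le K$, (4.1) yields $\Delta_k-\Delta_{k'}\ge\frac\gamma2\max\{\varepsilon^2,\Delta_k\}$. The gap is therefore at least $\gamma\varepsilon^2/2$ at the second visit, and it grows by a factor of at least $e^{\gamma/2}$ at each later one. Assertion 2 follows. ∎

### 4.2. Bounds from variation

The next bound exploits the fact that a coordinate can reverse its direction only if the others have moved enough. For $\beta\in(0,2]$ and a real sequence $a=(a^0,\dots,a^K)$, let

$$V_\beta(a)=\max_{0\le k_0<\dots<k_r\le K}\ \sum_{l=1}^r|a^{k_l}-a^{k_{l-1}}|^\beta .$$

Let $E$ be the off-diagonal part of $Q$, so that $\|E\|\le2\eta$. Define $\pi_i^k=(Ex^k+q)_i/c_i$. Then

$$\partial_if(x^k)=c_i(\pi_i^k-x_i^k),\qquad\|\pi^k-\pi^{k'}\|\le3\eta\|x^k-x^{k'}\|.\tag{4.2}$$

We write $x_i$ and $\pi_i$ for the sequences of $i$-th components, and put $M_\beta=10/(\beta\gamma^2)$.

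**Lemma 4.2 (Variation of one coordinate).** *For all $\beta\in(0,2]$ and all $i$,*

$$V_\beta(x_i)\le M_\beta\big(w_i^\beta+V_\beta(\pi_i)\big).$$

*Proof.* Suppose that $x_i^{k+1}>x_i^k$. Then $x_i^{k+1}>0$, and (1.2) gives

$$c_i(\pi_i^{k+1}-x_i^{k+1})+(\Sigma_k^{-1})_{ii}(x_i^{k+1}-x_i^k)\le0 .$$

Since $(\Sigma_k^{-1})_{ii}>c_i$, this proves the first of the following implications, and the second is symmetric:

$$x_i^{k+1}>x_i^k\ \Rightarrow\ \pi_i^{k+1}\le x_i^k,\qquad x_i^{k+1}<x_i^k\ \Rightarrow\ \pi_i^{k+1}\ge x_i^k.\tag{4.3}$$

Consider indices $k_0<\dots<k_r$ along which the increments of $x_i$ are nonzero and alternate in sign. Let $l<r$. If $x_i^{k_{l+1}}<x_i^{k_l}$, apply (4.3) at the first decrease after time $k_l$. This gives $t_l\in(k_l,k_{l+1}]$ with $\pi_i^{t_l}\ge x_i^{k_l}$. In the opposite case we likewise obtain $t_l\in(k_l,k_{l+1}]$ with $\pi_i^{t_l}\le x_i^{k_l}$.

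By alternation, $|\pi_i^{t_l}-\pi_i^{t_{l-1}}|\ge|x_i^{k_l}-x_i^{k_{l-1}}|$ for $1\le l<r$. Bounding the last increment by $w_i$, we get

$$\sum_{l=1}^r|x_i^{k_l}-x_i^{k_{l-1}}|^\beta\le w_i^\beta+V_\beta(\pi_i).\tag{4.4}$$

For $\beta\ge1$, merging adjacent increments of equal sign does not decrease the sum that defines $V_\beta$. The maximum is then attained at alternating indices, and (4.4) proves the claim. The case $\beta<1$ is treated in Appendix A. ∎

The maximizing indices in $V_\beta(\pi_i)$ depend on $i$. To sum over $i$ we use the dyadic decomposition of Rademacher and Menshov. See [8] for its use with variation norms.

**Theorem 4.3 (Upper bound for small $\eta$).** *Let $\beta\in(0,2]$ and $\ell=1+\log_2(1+(\gamma\varepsilon)^{-2})$. If*

$$4M_\beta\,\ell^2\,n^{1-\beta/2}(3\eta)^\beta\le1,\tag{4.5}$$

*then $\mathcal K_\gamma(n,\eta,\varepsilon)\le2M_\beta\,n^{1-\beta/2}(\gamma\varepsilon)^{-\beta}$.*

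*Proof.* We repeatedly use the inequalities

$$\|a\|^\beta\le\sum_i|a_i|^\beta\le n^{1-\beta/2}\|a\|^\beta,\tag{4.6}$$

valid for vectors with at most $n$ entries. Let $S=\sum_iV_\beta(x_i)$. Let $\mathcal D$ be the family of intervals $[m2^j,(m+1)2^j]\subseteq[0,K]$ with integers $m,j\ge0$, and let $\Delta_{\mathcal I}$ denote the increment over an interval $\mathcal I$. By Proposition 4.1, at most $\ell$ different lengths occur in $\mathcal D$.

Every subinterval of $[0,K]$ with integer endpoints splits into at most $2\ell$ members of $\mathcal D$. Nonoverlapping subintervals use distinct members. As $\beta\le2$, it follows that

$$V_\beta(\pi_i)\le2\ell\sum_{\mathcal I\in\mathcal D}|\Delta_{\mathcal I}\pi_i|^\beta .$$

By (4.2) and (4.6), for each $\mathcal I$,

$$\sum_i|\Delta_{\mathcal I}\pi_i|^\beta\le n^{1-\beta/2}(3\eta)^\beta\sum_i|\Delta_{\mathcal I}x_i|^\beta .$$

Summing $\sum_i|\Delta_{\mathcal I}x_i|^\beta$ over the intervals of one length gives at most $S$. Hence

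$$\sum_iV_\beta(\pi_i)\le2\ell^2n^{1-\beta/2}(3\eta)^\beta S\le\frac S{2M_\beta}.$$

Lemma 4.2 and $\sum_iw_i^\beta\le n^{1-\beta/2}$ now give $S\le M_\beta n^{1-\beta/2}+S/2$. Finally, by (4.1) and (4.6),

$$K(\gamma\varepsilon)^\beta\le\sum_{k=1}^K\|x^k-x^{k-1}\|^\beta\le S\le2M_\beta n^{1-\beta/2}.\qquad∎$$

### 4.3. The worst-case exponent

**Theorem 4.4 (Sharp exponent).** *Fix $\gamma$ and $\alpha\ge0$. Let $n=n(\varepsilon)$ satisfy $\log\log(1/\varepsilon)=o(\log n)$ and $\log n=o(\log(1/\varepsilon))$ as $\varepsilon\to0$. Then*

$$\mathcal K_\gamma\big(n,\tfrac14n^{-\alpha},\varepsilon\big)=\varepsilon^{-\frac2{1+2\alpha}+o(1)}.$$

*For each $\varepsilon$, one problem and one starting point give the lower bound for all $\gamma$-admissible weights.*

*Proof.* Let $\Lambda=\log(1/\varepsilon)$, so that $\Lambda=n^{o(1)}$. For the lower bound, let $N$ be the largest power of two not exceeding $n/(16\Lambda)$, and choose $L$ as in (3.6). Then

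$$\log N=(1+o(1))\log n,\qquad\log\lambda=\big(\tfrac12+\alpha+o(1)\big)\log n,\qquad L=(1+o(1))\frac\Lambda{\log\lambda}.$$

Since $L\le\Lambda$, we have $16NL\le n$. Theorem 3.4 gives

$$\log\mathcal K_\gamma\ge L\log(2N)=\Big(\frac2{1+2\alpha}+o(1)\Big)\Lambda .$$

For $\alpha=0$, the upper bound is Proposition 4.1. For $\alpha>0$, fix any $\beta\in(\frac2{1+2\alpha},2]$. The left-hand side of (4.5) is $n^{1-\beta/2-\alpha\beta+o(1)}$, which tends to zero. Theorem 4.3 and $n=\varepsilon^{-o(1)}$ then give $\mathcal K_\gamma\le\varepsilon^{-\beta+o(1)}$. Letting $\beta$ decrease to $2/(1+2\alpha)$ completes the proof. ∎

## 5. Conclusion

The $R$-linear convergence of PP and P-ALM on nonconvex QPs cannot be strengthened to an iteration bound polynomial in the dimension, the condition number and $\log(1/\varepsilon)$. For diagonal convexifying weights bounded away from zero, the generic $O(\varepsilon^{-2})$ bound is nearly attained with logarithmically many variables and a Hessian arbitrarily close to $-I$. In the range of dimensions of Theorem 4.4, a distance of order $n^{-\alpha}$ from $-I$ lowers the exponent to exactly $2/(1+2\alpha)$.

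These are worst-case statements. The examples use a prescribed starting point, tuned coefficients and boxes whose sides differ widely in length. We have not addressed random starting points or nondiagonal weights.

## Appendix A. Proof of Lemma 4.2 for $\beta<1$

We drop the index $i$ and assume that $x$ is not constant. Write $d_k=x^{k+1}-x^k$. Since $t\mapsto t^\beta$ is subadditive, $V_\beta(x)=\sum_k|d_k|^\beta$. Split $[0,K]$ into consecutive intervals on which $x$ is monotone, with nonzero total increments of alternating sign.

Consider one such interval $[s,t]$, and let $R=|x^t-x^s|$. By symmetry we may assume that $x$ is nondecreasing on it. The indices $k\in[s,t)$ with $x^{k+1}<w$ form an initial segment $s,\dots,k_*$, after which at most one step is nonzero. If this segment is empty, the interval contributes $R^\beta$ to $V_\beta(x)$.

Otherwise, put $G_k=\max\{x^k-\pi^{k+1},0\}$ for $s\le k\le k_*$. As the upper bound is inactive at $x^{k+1}$, (1.2) gives

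$$d_k/\gamma\ge c\,(x^{k+1}-\pi^{k+1})\ge c\,(x^k-\pi^{k+1}).$$

Since $c\ge3/4$ and $\gamma\le1/2$, it follows that

$$G_k+d_k\le2d_k/\gamma.\tag{A.1}$$

For $s\le k<k_*$ we also have

$$G_{k+1}+|\pi^{k+2}-\pi^{k+1}|\ge G_k+d_k .$$

Indeed, if $d_k>0$, then $G_k=x^k-\pi^{k+1}$ by (4.3). If $d_k=0$, the right-hand side vanishes by (A.1). Subadditivity and concavity of $t\mapsto t^\beta$, together with (A.1), now yield

$$G_{k+1}^\beta+|\pi^{k+2}-\pi^{k+1}|^\beta\ge(G_k+d_k)^\beta\ge G_k^\beta+\frac{\beta\gamma}2\,d_k^\beta .$$

Sum this over $s\le k<k_*$ and use $G_{k_*}\le2R/\gamma$. At most two nonzero steps remain, each of size at most $R$. We obtain

$$\sum_{k=s}^{t-1}|d_k|^\beta\le2R^\beta+\frac2{\beta\gamma}\Big(\frac2\gamma R^\beta+\sum_{k=s}^{t-1}|\pi^{k+1}-\pi^k|^\beta\Big)\le\frac5{\beta\gamma^2}\Big(R^\beta+\sum_{k=s}^{t-1}|\pi^{k+1}-\pi^k|^\beta\Big).$$

By (4.4), the terms $R^\beta$ of all the intervals add up to at most $w^\beta+V_\beta(\pi)$. Therefore

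$$V_\beta(x)\le\frac5{\beta\gamma^2}\big(w^\beta+2V_\beta(\pi)\big)\le M_\beta\big(w^\beta+V_\beta(\pi)\big).\qquad∎$$
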